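# A Short Proof of Sure Screening for Time Course Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by generalized estimating equations (GEES) reduces ultrahigh dimensional time course data by thresholding the estimating function at the origin. Xu, Zhu and Li (2014) stated probability bounds for its sure screening property and for the size of the selected model. We give short proofs under their regularity conditions, which include bounded covariates, a fixed cluster size and a minimum marginal signal. Sure screening follows from one deterministic inequality and Chebyshev's inequality. The size bound needs, in addition, a truncation and the Cauchy–Schwarz inequality. Our bounds contain a vanishing term for the error of the estimated working correlation. They imply the original bounds, with a sign corrected in the second, in two cases: when the assumed rate for this estimate holds in mean, and when the estimate is a Lipschitz function of the residual second moments at the origin and the responses follow a regular exponential family. An example shows that, for an arbitrary estimate, a rate in probability does not suffice for the original bounds.

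**Key words:** Chebyshev's inequality; Generalized estimating equations; Longitudinal data; Sure screening property; Ultrahigh dimensionality; Working correlation.

## 1 Introduction

A time course genomic study may record thousands of expression levels at a few visits of a few dozen patients. Most covariates must then be discarded before a model can be fitted. One needs to know that this step keeps every relevant covariate and does not keep too many others.

Fan and Lv (2008) established such guarantees for linear models. They were extended to generalized linear models by Fan and Song (2010) and to additive models by Fan et al. (2011). For correlated responses, Xu et al. (2014), hereafter XZL, proposed GEES, which is built on the estimating equations of Liang and Zeger (1986). Their Theorem 1 is the sure screening property, and their Theorem 2 bounds the size of the selected model. Other longitudinal procedures, based on different statistics, are analyzed by Cheng et al. (2014) and Ghosh and Thoresen (2026).

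The closest short argument known to us is that of Zhao and Li (2012). It treats estimating functions that are bounded U-statistics, and so covers neither unbounded responses nor a general estimated working correlation. XZL use the same scheme. For each covariate they apply Bernstein's inequality, although the moment condition they invoke does not imply its hypothesis, and they make a second probabilistic estimate for the working correlation. To bound the model size, they split the Jacobian of the estimating function into three matrices, split one of these into four more, and estimate the eigenvalues of the pieces.

We write each screening statistic as the inner product of the inverse working correlation with a sample average. The estimated correlation is then handled deterministically, for all covariates at once, and one application of Chebyshev's inequality proves sure screening. No exponential inequality is needed for this theorem. For the model size, a one-line use of the Cauchy–Schwarz inequality replaces the whole Jacobian analysis.

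The tools are classical. Counting the large population scores, and bounding their sum of squares by the largest eigenvalue of the design, are ideas from Fan and Song (2010) and Fan et al. (2011). Our Cauchy–Schwarz step is a form of their projection argument. Truncating before applying an exponential inequality goes back at least to Fuk and Nagaev (1971); see Basu and Kuchibhotla (2025) for maxima of averages. Screening under polynomial moments has been studied in other settings by Yousuf (2018) and Dedecker et al. (2025).

One qualification is needed. XZL assume only a rate in probability for the estimated working correlation, and we show that their explicit probability bounds can fail under that assumption for an arbitrary estimator. Under their conditions as they stand, we prove both theorems with one additional term, which tends to zero. We then recover their bounds in the two cases named in the abstract.

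Section 2 describes the procedure, Section 3 states the results, and Section 4 is a brief discussion. The Appendix contains the proofs.

## 2 GEE based screening

### 2.1 The model

We observe independent and identically distributed pairs $(Y_i,X_i)$, $i=1,\ldots,n$, whose law may depend on $n$. The response $Y_i$ lies in $\mathbb R^m$, with $m$ fixed. The $m\times p_n$ matrix $X_i$ has rows $X_{ik}^\tau$ and columns $x_{ij}$. With a canonical link and unit dispersion, the model for the conditional mean and variance of $Y_{ik}$ is
$$\mu_{ik}(\beta)=a(X_{ik}^\tau\beta),\qquad \sigma_{ik}^2(\beta)=\dot a(X_{ik}^\tau\beta)>0 .$$
Let $\mu_i(\beta)$ be the vector of means and $A_i(\beta)$ the diagonal matrix of variances. The true parameter is $\beta_0$, its support is $\mathcal M_0$, and $s_n=|\mathcal M_0|\ge1$.

### 2.2 The screening statistic

Put $e_i=Y_i-\mu_i(0)$, and let $\widehat R$ be an estimated working correlation matrix. GEES evaluates
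$$\widehat G=n^{-1}\sum_{i=1}^nX_i^\tau A_i^{1/2}(0)\widehat R^{-1}A_i^{-1/2}(0)e_i$$
and selects $\widehat{\mathcal M}_{\gamma_n}=\{j:|\widehat G_j|>\gamma_n\}$. If $\widehat R$ is singular, this set may be defined arbitrarily.

Since $A_i(0)=\dot a(0)I_m$, the variance factors cancel. The population version of $\widehat G$, with a fixed matrix $\bar R$ in place of $\widehat R$, is therefore $\bar g=E(X_1^\tau\bar R^{-1}e_1)$. Writing $\langle B,C\rangle=\sum_{k,l}B_{kl}C_{kl}$, we have
$$\widehat G_j=\langle\widehat R^{-1},\widehat C_j\rangle,\qquad \bar g_j=\langle\bar R^{-1},C_j\rangle,\qquad\text{where}\quad \widehat C_j=n^{-1}\sum_{i=1}^nx_{ij}e_i^\tau,\quad C_j=E\widehat C_j. \tag{2.1}$$

## 3 Sure screening properties

Let $\|\cdot\|_F$ denote the Frobenius norm, and let $\widehat\Sigma=n^{-1}\sum_iX_i^\tau X_i$ and $\Sigma=E\widehat\Sigma$. Define
$$\sigma_n=E\lambda_{\max}(\widehat\Sigma)\big/\{E\lambda_{\min}(\widehat\Sigma)\}^{1/2},$$
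with $\sigma_n=\infty$ if the denominator vanishes. The conditions of XZL are as follows.

(C1). A compact set $\mathcal C$ contains $\beta_0$ in its interior.

(C2). For a fixed positive definite $\bar R$, $\|\widehat R-\bar R\|_F=O_p(\sqrt{s_n/n})$. The true correlation matrix is nonsingular.

(C3). All entries of $X_i$ are at most $c_1$ in absolute value.

(C4). For some $\delta>0$, $\sup_{\beta\in\mathcal C}E\|A_i^{-1/2}(\beta)(Y_i-\mu_i(\beta))\|_2^{2+\delta}\le c_2$.

(C5). With the $\bar R$ of (C2), $|\bar g_j|\ge c_3n^{-\kappa}$ for all $j\in\mathcal M_0$, where $c_3>0$ and $0<\kappa<1/2$.

(C6). $s_n=o(n^{(1-2\kappa)/3})$ and $\log p_n=o(n^{1-2\kappa})$.

(C7). $\|\Sigma\beta_0\|_2=O(1)$. For $\beta$ within distance $\Delta\sqrt{s_n/n}$ of $\beta_0$, where $\Delta$ is a constant, the values of $a,\dot a,\ddot a$ at $X_{ik}^\tau\beta$ are bounded by $c_4$, and those of $a$ are bounded away from zero.

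Throughout, $\gamma_n=c_3n^{-\kappa}/4$. In the two theorems, the positive constants $c$ and $\eta$ depend only on the fixed quantities $c_1,\ldots,c_4,\delta,m,a(0)$ and $\bar R$. With $\eta$ as in Lemma 5.2, put
$$\pi_n=P(\|\widehat R-\bar R\|_F>\eta n^{-\kappa}).$$
Conditions (C2) and (C6) give $n^\kappa\|\widehat R-\bar R\|_F=o_p(1)$, so $\pi_n\to0$.

**Theorem 1.** *Under (C1)–(C7),*
$$P(\mathcal M_0\subset\widehat{\mathcal M}_{\gamma_n})\ge1-\frac{c\,s_n}{n^{1-2\kappa}}-\pi_n\longrightarrow1 .$$

**Theorem 2.** *Under (C1)–(C7),*
$$P\big(|\widehat{\mathcal M}_{\gamma_n}|\le c\,n^{2\kappa}\lambda_{\max}(\Sigma)\big)\ge1-2m^2p_n\exp\Big\{-\frac{n^{1-2\kappa}}{c}\Big\}-\frac{c}{n^{1-2\kappa}}-\pi_n\longrightarrow1 .$$
*Moreover, $\lambda_{\max}(\Sigma)\le c_1m^{1/2}\sigma_n$.*

**Remark 1.** *If $p_n>nm$, then $\widehat\Sigma$ is singular and $\sigma_n=\infty$. A size bound in terms of $\sigma_n$ is then empty, whereas the bound in terms of $\lambda_{\max}(\Sigma)$ stays finite.*

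The bounds stated by XZL are that, for some constant $c$,
$$P(\mathcal M_0\subset\widehat{\mathcal M}_{\gamma_n})\ge1-2s_n\exp\Big\{-\frac{c_3^2n^{1-2\kappa}/4}{2c+c_3n^{-\kappa}}\Big\}-\frac{c\,s_n^{3/2}}{n^{1/2-\kappa}}, \tag{3.1}$$
$$P\big(|\widehat{\mathcal M}_{\gamma_n}|\le O(n^{2\kappa}\sigma_n)\big)\ge1-2p_n\exp\Big\{-\frac{c_3^2n^{1-2\kappa}/16^2}{2c+c_3n^{-\kappa}}\Big\}-\frac{c\,s_n^{1/2}}{n^{1/2-\kappa}}. \tag{3.2}$$
We have restored the minus sign in the exponent of (3.2). Without it the right side is negative.

**Corollary 1.** *Assume (C1)–(C7) and either of the following.*

*(i) The rate in (C2) holds in mean: $E\|\widehat R-\bar R\|_F\le c_5\sqrt{s_n/n}$ for a constant $c_5$.*

*(ii) Given $X_{ik}$, the response $Y_{ik}$ follows a fixed regular exponential family with natural parameter $X_{ik}^\tau\beta_0$. Also $\widehat R=h(S_n)$, where $S_n=n^{-1}\sum_ie_ie_i^\tau$ and $h$ is a fixed Lipschitz map.*

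*Then (3.1) and (3.2) hold with $c$ independent of $n$. Further, (3.1) holds with its exponential term deleted and $s_n^{3/2}$ replaced by $s_n^{1/2}$.*

**Remark 2.** *Case (i) includes a fixed working matrix. It also includes the reading of (C2) as a deterministic bound, which is how (C2) enters display (7.1) of XZL. Case (ii) describes the procedure itself when the moment method is applied to the Pearson residuals at $\beta=0$. It covers Gaussian, binary and Poisson responses, with an exchangeable, unstructured or AR(1) working matrix, the AR(1) estimate being clipped to $[-1,1]$. In this case (C2) is needed only as stated.*

The term $\pi_n$ cannot be dropped for an arbitrary estimator.

**Proposition 1.** *For each of (3.1) and (3.2), there are Gaussian models and estimators $\widehat R$ satisfying (C1)–(C7) such that, whatever the constants, the bound fails for all large $n$.*

## 4 Discussion

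The finite sample inequalities in Theorems 1 and 2 use only bounded covariates, the signal condition (C5), and a bound on $E\|e_i\|_2^2$. The model enters only through this second moment, and (C2) and (C6) serve only to make the error terms vanish. In particular, $\bar R$ need not be the true correlation.

Like the theorems of XZL, our results concern a common fixed cluster size and a single screening step. They do not cover the iterative version of GEES.

## 5 Appendix

We use two lemmas. The first is needed only for Theorem 2.

**Lemma 5.1.** (Bernstein's inequality; van der Vaart and Wellner, 1996, Lemma 2.2.9) *If $W_1,\ldots,W_n$ are independent and centered, with $|W_i|\le M$ and $EW_i^2\le V$, then for $t>0$,*
$$P\Big(\Big|n^{-1}\sum_{i=1}^nW_i\Big|>t\Big)\le2\exp\Big\{-\frac{nt^2}{2V+2Mt/3}\Big\}.$$

For a matrix $B$, write $|B|_1=\sum_{k,l}|B_{kl}|$ and $|B|_\infty=\max_{k,l}|B_{kl}|$. Put $D_j=|\widehat C_j-C_j|_\infty$ and $F_i=c_1\|e_i\|_2$. Write $e_i=\{Y_i-\mu_i(\beta_0)\}+\{\mu_i(\beta_0)-\mu_i(0)\}$. Then (C3), together with (C4) and (C7) at $\beta_0$, gives
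$$|x_{ij}e_i^\tau|_\infty\le F_i,\qquad EF_i^2\le b^2, \tag{5.1}$$
where $b=c_1\{c_4^{1/2}c_2^{1/(2+\delta)}+m^{1/2}(c_4+|a(0)|)\}$.

**Lemma 5.2.** *There are constants $\eta,K>0$ such that, on the event $H_n=\{\|\widehat R-\bar R\|_F\le\eta n^{-\kappa}\}$,*
$$|\widehat G_j-\bar g_j|\le KD_j+\gamma_n/4\qquad\text{for every } j.$$

*Proof.* Inversion is Lipschitz near $\bar R$. We may therefore fix $\eta$ so that, on $H_n$, the matrix $\widehat R$ is invertible and $|\widehat R^{-1}-\bar R^{-1}|_1\le\gamma_n/(4b)$. On this event $|\widehat R^{-1}|_1\le K:=|\bar R^{-1}|_1+c_3/(16b)$. By (2.1),
$$\widehat G_j-\bar g_j=\langle\widehat R^{-1},\widehat C_j-C_j\rangle+\langle\widehat R^{-1}-\bar R^{-1},C_j\rangle ,$$
and $|C_j|_\infty\le b$ by (5.1). □

**Proof of Theorem 1.** Suppose that $H_n$ occurs and some $j\in\mathcal M_0$ is missed. Then $|\widehat G_j|\le\gamma_n$, while $|\bar g_j|\ge4\gamma_n$ by (C5), so Lemma 5.2 forces $D_j>\gamma_n/K$. The matrices $\widehat C_j$, $j\in\mathcal M_0$, have $m^2s_n$ entries in all, each with variance at most $b^2/n$ by (5.1). Chebyshev's inequality gives
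$$P(\mathcal M_0\not\subset\widehat{\mathcal M}_{\gamma_n})\le\pi_n+\frac{m^2s_nb^2K^2}{n\gamma_n^2}=\pi_n+\Big(\frac{4mbK}{c_3}\Big)^2\frac{s_n}{n^{1-2\kappa}} .$$
The last term tends to zero by (C6). □

**Proof of Theorem 2.** Let $t=\gamma_n/(16K)$ and $L=b^2/t$. The variables $T_i=F_i\,1(F_i>L)$ satisfy $ET_i\le b^2/L=t$ and $\mathrm{Var}(T_i)\le b^2$. Hence their average obeys $P(\bar T>2t)\le b^2/(nt^2)$.

Let $Z_i$ be any fixed entry of $x_{ij}e_i^\tau$, and put $Z_i'=Z_i\,1(F_i\le L)$. Since $|Z_i-Z_i'|\le T_i$, the averages satisfy
$$|\bar Z-EZ_1|\le|\bar Z'-EZ_1'|+\bar T+t .$$
Lemma 5.1, with $M=2L$ and $V=b^2$, shows that the first term on the right exceeds $t$ with probability at most $2\exp\{-nt^2/(4b^2)\}$. The variable $\bar T$ is the same for all $m^2p_n$ entries, so
$$P\big(\max_jD_j>4t\big)\le2m^2p_n\exp\Big\{-\frac{nt^2}{4b^2}\Big\}+\frac{b^2}{nt^2}. \tag{5.2}$$
Here $nt^2$ is a constant multiple of $n^{1-2\kappa}$, so the right side has the form required in the theorem. It tends to zero by (C6).

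On $H_n\cap\{\max_jD_j\le4t\}$, Lemma 5.2 gives $|\widehat G_j-\bar g_j|\le\gamma_n/2$ for all $j$. Every selected index then has $|\bar g_j|>\gamma_n/2$, whence $|\widehat{\mathcal M}_{\gamma_n}|\le4\|\bar g\|_2^2/\gamma_n^2$. For any unit vector $u$, the Cauchy–Schwarz inequality gives
$$(u^\tau\bar g)^2=\big[E\{(X_1u)^\tau\bar R^{-1}e_1\}\big]^2\le(u^\tau\Sigma u)\,E\|\bar R^{-1}e_1\|_2^2 .$$
Thus $\|\bar g\|_2^2\le\lambda_{\max}(\Sigma)\,b^2/\{c_1\lambda_{\min}(\bar R)\}^2$, which proves the size bound.

Finally, $\lambda_{\max}(\Sigma)\le E\lambda_{\max}(\widehat\Sigma)$ by convexity, and $\lambda_{\min}(\widehat\Sigma)\le\widehat\Sigma_{11}\le mc_1^2$. Therefore $\lambda_{\max}(\Sigma)\le c_1m^{1/2}\sigma_n$. □

**Proof of Corollary 1.** Under (i), Markov's inequality gives $\pi_n\le(c_5/\eta)s_n^{1/2}n^{\kappa-1/2}$. By (C6), $s_nn^{2\kappa-1}=O(s_n^{1/2}n^{\kappa-1/2})$. Theorem 1 now yields the strengthened form of (3.1), and hence (3.1).

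For (3.2), write $v=n^{1-2\kappa}$ and let $c'$ be the constant of Theorem 2. The bound is trivial unless $v>c^2$. In that range, if $c$ is large enough,
$$m^2e^{-v/c'}\le e^{-v/(2c')}\le e^{-c_3^2v/(512c)},\qquad c'/v+\pi_n\le c\,s_n^{1/2}v^{-1/2}.$$
So Theorem 2 implies (3.2).

It remains to show that (ii) implies (i). The mean function of a regular exponential family maps the natural parameter interval increasingly onto the interior of the convex hull of the support (Brown, 1986, Theorem 3.6). If the support is unbounded above, (C7) therefore keeps $X_{ik}^\tau\beta_0$ below a fixed parameter $\theta_+$ of the family. The family is stochastically increasing, so the positive part of $Y_{ik}$ has fourth moment at most its finite value under $\theta_+$. If the support is bounded above, the positive part is bounded. The negative part is treated in the same way, and so $E\|e_1\|_2^4=O(1)$.

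Since $h$ is Lipschitz and $E\|S_n-ES_n\|_F^2\le E\|e_1\|_2^4/n$, we obtain $E\|\widehat R-h(ES_n)\|_F=O(n^{-1/2})$. By (C2), the nonrandom number $\|h(ES_n)-\bar R\|_F$ is then $O_p(\sqrt{s_n/n})$, and hence $O(\sqrt{s_n/n})$. Adding the two bounds gives (i). □

**Proof of Proposition 1.** Take $m=2$, $\kappa=1/10$, $p_n=2+\lfloor n^{1/4}\rfloor$, $a(\theta)=5+\theta$ and $\beta_0=(1,2,0,\ldots,0)^\tau$. Let $x_{i1}=(U_i,V_i)^\tau$ and $x_{i2}=(V_i,U_i)^\tau$, where $U_i$, $V_i$ and all entries of the other columns are independent random signs. Given $X_i$, let $Y_i\sim N(\mu_i(\beta_0),I_2)$.

With $\bar R=I_2$, we have $\Sigma=2I$ and $\bar g=2\beta_0$. Conditions (C1) and (C3)–(C7) hold with $\mathcal C=\{\beta:\|\beta-\beta_0\|_1\le1\}$, $c_3=1$ and $\Delta=1/2$.

For $n\ge3$, let $Q_n=\{Y_{11}>z_n\}$, with $z_n$ chosen so that $P(Q_n)=1/\log n$. Let $R(\alpha)$ be the $2\times2$ correlation matrix with off-diagonal entry $\alpha$. Set $\widehat R=R(\hat\alpha)$, with $\hat\alpha=0$ outside $Q_n$. Then (C2) holds however $\hat\alpha$ is chosen on $Q_n$. For any constant $c$, both (3.1) and (3.2) allow a failure probability of only $O(n^{-2/5})$.

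To violate (3.1), take $\hat\alpha=1/2$ on $Q_n$. We have
$$C_1=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad R(1/2)^{-1}=\frac23\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
So $\langle R(1/2)^{-1},\widehat C_1\rangle$ has mean zero and variance $O(1/n)$. By Chebyshev's inequality, the first covariate is missed with probability at least $1/\log n-O(n^{-4/5})$.

To violate (3.2), put $w=(1,-1)^\tau$ and note that
$$R(\alpha)^{-1}=\frac{ww^\tau}{2(1-\alpha)}+O(1)\qquad\text{as }\alpha\uparrow1.$$
Given the covariates, $w^\tau\widehat C_jw$ is a nondegenerate normal variable unless $w^\tau x_{ij}=0$ for all $i$, an event of probability $2^{-n}$. Hence, with probability at least $1-p_n2^{-n}$, some $\alpha\in\{1-1/k:k\ge2\}$ makes GEES select all $p_n$ covariates. On $Q_n$, let $\hat\alpha$ be the smallest such value, or zero if there is none. Then
$$P(|\widehat{\mathcal M}_{\gamma_n}|=p_n)\ge1/\log n-p_n2^{-n}.$$
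On the other hand, $E\|\widehat\Sigma-2I\|_F^2\le4p_n^2/n\to0$. Hence $\sigma_n\to\sqrt2$, and $n^{2\kappa}\sigma_n=O(n^{1/5})=o(p_n)$. □
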